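# Approximate Utility Maximization over All Scheduling Policies in Wireless Backhaul Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission control and scheduling for $n$ flows on a backhaul tree in which sibling links interfere. Each flow offers a utility in return for a permanent guarantee on its rate and end-to-end delay. Recent work certifies deadlines by summing link inter-scheduling times along a route. We show that this can lose a factor of $n/4$ in utility, whichever pinwheel scheduler is used. We then give a randomized polynomial-time algorithm that meets every admitted rate and deadline exactly and competes with the best of *all* policies, at any depth. If no flow needs more than half the capacity of a link, its approximation ratio is $O(\beta\log^2 n)$, where $\beta$ is the number of factor-two ranges occupied by the rates. The algorithm outputs a short pipelined TDMA frame with one block per link, and for equal rates we prove that the worst-case loss of such frames is $\Theta(\log^2 n)$. For identical flows at equal depth, under mild capacity conditions, we also give a deterministic algorithm whose ratio depends only on the degree of the backhaul.

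## I. Introduction

Control and inference traffic increasingly reaches an edge server through several wireless hops, which together form a tree. An operator who sells a service-level agreement (SLA) on such a network promises a rate and a deadline for every packet. The operator must decide which SLAs to accept and how to schedule the links, and would like to know how much revenue a better policy could have earned. This is hard to determine, because a policy is an infinite sequence of link activations, and a single slot of delay can change the number of supportable flows by a large factor.

Much of the work on deadlines allows some packets to be late. Hou, Borkar and Kumar [4] studied the fraction of timely packets in a single hop, and multi-hop versions of this objective appear in [5], [6]. For guarantees on every packet, Djukic and Valaee [7] gave each link one block in a TDMA frame and optimized the order of the blocks for a given set of flows.

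Jones and Modiano [2], [3] replaced frames by a sufficient condition: the delay of a flow is at most the sum of the maximum inter-scheduling times on its route. In [1] they posed the utility maximization problem on backhaul trees and optimized over this condition with mixed-integer programs, in an algorithm called DSUM. Each node then faces a pinwheel scheduling problem [8]. That problem is now known to have density threshold $5/6$ [9], to admit an approximation scheme [10], and to be PSPACE-complete [11]. These results concern a single node. They do not say how the sufficient condition compares with the true optimum on a tree.

A separate line of work considers one round of communication on a tree. Optimal broadcast orders are found in [12], and Hariharan and Shroff [13] maximize the information aggregated by a deadline, using dynamic programming with a matching at each node. There, data is collected once and is compressed on the way. Under an SLA, successive rounds overlap and uncompressed traffic shares the capacity of each link.

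In this work we give what is, to our knowledge, the first nontrivial approximation guarantee for the problem of [1] that holds against all policies and relaxes neither rates nor deadlines.

- Any method based on summing inter-scheduling times can be limited to 4 flows when all $n$ can be served. The gap remains polynomial on perfectly symmetric trees (Theorem 1).
- If no flow needs more than half of a link, a randomized polynomial-time algorithm is an $O(\beta\log^2 n)$-approximation, where $\beta\le 1+\log(\lambda_{\max}/\lambda_{\min})$ measures the spread of the rates. Depth, degrees, deadlines and utilities are arbitrary (Theorem 2).
- The factor $\log^2 n$ is the best possible for the frames that the algorithm uses, even with equal rates (Theorem 3).
- With identical flows at equal depth and equal access capacities, as in [1], a deterministic algorithm is an $O(B^3)$-approximation. Here $B$ bounds the degree above the access points, and each backhaul link must have capacity for $B$ flows (Theorem 4).

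The key observation is that any policy which activates a link only once in $g$ slots on average leaves the flows on that link with nearly $g$ slots to spare, at a constant fraction of all times. A snapshot of the policy at such a time almost pays for its own periodic repetition. The rest of the proof closes the remaining gap by discarding flows. We borrow the matching recursion of [13], heavy paths [14], sampling with alteration [15], and exact matching [16].

Section II describes the model. Section III defines frames and compares them with the inter-scheduling condition. Section IV converts an arbitrary policy into a frame. Section V gives the algorithms and the lower bound for frames.

## II. System Model

We use the model of [1], with SLAs of unlimited duration that may differ between flows. The network is a tree with the server at the root and links directed toward it. Its $n\ge2$ leaves are the customers, each with one flow. Flow $i$ follows the route $\mathcal T^{(i)}$ of $d_i$ links. Let $D=\max_i d_i$, and let $\Delta\le n$ be the largest number of children of a node. We write $e(v)$ for the link leaving node $v$, so that $e(i)$ is the first link of flow $i$, and $e^+$ for the link after $e$. Links entering the same node are *siblings*. Logarithms are to base 2.

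Time is slotted and traffic is fluid. In each slot at most one link in each set of siblings is active. An active link $e$ carries up to $c_e$ units, which can be forwarded from the next slot on.

Flow $i$ has a rate $\lambda_i>0$, an integer deadline $\tau_i\ge d_i$ and a utility $u_i>0$. It generates at most $\lambda_i$ units at the start of each slot $t\ge0$, and these must reach the root by the end of slot $t+\tau_i-1$. A set $S$ of flows is *feasible* if some policy meets all of its SLAs. The policy may be aperiodic and adaptive, and may share link capacity among flows in any way. Let $\mathrm{OPT}$ be the largest value of $u(S)=\sum_{i\in S}u_i$ over feasible sets.

For a set $S$, let $N_e$ and $\Lambda_e$ be the number and the total rate of its flows on link $e$. The link is *used* if $N_e>0$. Let $\beta$ be the number of intervals $[2^j\lambda_{\min},2^{j+1}\lambda_{\min})$ that contain a rate. Our main result assumes that

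$$\lambda_i\le c_e/2\qquad\text{for all } i \text{ and all } e\in\mathcal T^{(i)}. \tag{A}$$

On a star with large capacities, deciding whether all flows can be admitted is pinwheel scheduling. Computing $\mathrm{OPT}$ exactly is therefore PSPACE-hard when deadlines are written in binary [11].

### A. Preliminary Results

The framework of [1] rests on the following result.

**Lemma 1 ([2]).** *Suppose each used link $e$ is active at least once in every $k_e$ consecutive slots, and $k_e\Lambda_e\le c_e$. Give flow $i$ a slice of capacity $\lambda_ik_e$ on each link of its route. Then its SLA is met if*

$$\sum_{e\in\mathcal T^{(i)}}k_e\le\tau_i. \tag{1}$$

Our general algorithm uses exact matching as a subroutine.

**Lemma 2 ([16]).** *Given a graph with some edges colored red and an integer $K$, a randomized polynomial-time algorithm finds a perfect matching with exactly $K$ red edges with probability at least $1/2$, if one exists.*

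Finally, we remove the time spent in transit. If a link leaves a node of depth $d$, we rename its slot $t$ as slot $t+d-1$. We likewise add $d_i-1$ to the generation times of flow $i$. Siblings receive the same shift, so the interference constraint is unchanged. In shifted time, data may cross several consecutive links in one slot. Define the *window*

$$\kappa_i=\tau_i-d_i+1.$$

The SLA of flow $i$ now says that data generated in slot $t$ must cross the links of its route in nondecreasing slots of $[t,t+\kappa_i-1]$. We use shifted time from here on.

## III. Synchronized Frames

Condition (1) charges a packet the longest possible wait at every hop. If the links are synchronized, it need only wait a full period once. We achieve this with a pipelined form of the block schedules of [7].

Choose a set $S$, a period $m$, an order on the used links entering each node, and an integer block length $p_e\ge1$ for each used link. Define the *offsets*

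$$a_e=a_{e^+}+\sum_{e'\text{ an earlier sibling of }e}p_{e'},$$

where $a_{e^+}=0$ if $e$ enters the root. These choices form a *frame* if:

- **(F1)** $m\Lambda_e\le p_ec_e$ for each used link $e$.
- **(F2)** $p_e\ge p_{e^+}$ whenever $e$ is first among its siblings and $e^+$ exists.
- **(F3)** The block lengths of the links entering any node sum to at most $m$.
- **(F4)** $a_{e(i)}+m\le\kappa_i$ for each $i\in S$.

**Lemma 3.** *In a frame, activate each used link $e$ in the slots of $(jm-a_e-p_e,\ jm-a_e]$ for every integer $j$. This schedule meets all SLAs in $S$.*

*Proof.* For fixed $j$, the blocks of siblings are consecutive and have total length at most $m$. Hence no two siblings are ever active together.

Pad the arrivals of flow $i$ with dummy data to exactly $\lambda_i$ per slot. Let batch $j$ of flow $i$ be the data generated in the $m$ slots ending with slot $jm-a_{e(i)}$. In each slot of its $j$th block, link $e$ sends $m\lambda_i/p_e$ units of this batch, for every flow $i$ that it carries. By (F1) this respects its capacity.

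We check that the data is present when it is sent. A stage that handles a batch at uniform speed during $(s,t]$ finishes a fraction $\phi$ of it at time $(1-\phi)s+\phi t$. It therefore suffices that each stage starts and ends no later than the next one. This holds for generation and the first link, since $p_{e(i)}\le m$. It holds for $e$ and $e^+$, since $a_e\ge a_{e^+}$ and, by (F2), $a_e+p_e\ge a_{e^+}+p_{e^+}$.

Batch $j$ reaches the root by slot $jm$, and its oldest data was generated in slot $jm-a_{e(i)}-m+1$. By (F4) it is on time. ∎

A frame can be run with fixed slices of width $m\lambda_i/p_e$. Serving each slice in first-come order, without padding or idling, only makes data leave earlier. Frames thus belong to the class of cyclic policies considered in [1].

### A. The Loss from Summing Inter-Scheduling Times

**Theorem 1.** *Consider the complete binary tree of depth $D$, with unit utilities, a common rate $\lambda$ and a common deadline $D+s$, where $s\ge1$. Let $c_e$ be $2\lambda$ times the number of leaves below $e$. A policy whose admitted flows satisfy (1) admits at most $2^s$ flows, while a frame of period 2 admits $\sum_{w<s}\binom Dw$ flows. In particular:*

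1. *For even $D$ and $s=D/2+1$, condition (1) allows at most $2\sqrt n$ flows, while $\mathrm{OPT}\ge n/2$.*
2. *For every $n\ge4$ there is a tree with $n$ identical flows on which condition (1) allows at most 4 flows, while $\mathrm{OPT}=n$.*

*Proof.* If two siblings are both used, then both have $k_e\ge2$. By (1), an admitted route enters at most $s$ nodes at which this happens. A binary tree with at most $s$ branching nodes on each root-to-leaf path has at most $2^s$ leaves.

Now take $m=2$ and $p_e=1$ for all links, and order each pair of siblings arbitrarily. Conditions (F1)–(F3) hold. The offset of a leaf is at most the number $w$ of links on its route that are second in their pair. Since $\kappa_i=s+1$, condition (F4) holds if we admit the leaves with $w\le s-1$.

The first claim follows directly. For the second, take $s=2$ and $D=n-1$, and keep only the routes of the $D+1$ admitted leaves. ∎

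No improvement in pinwheel scheduling can remove this loss. The complete trees above also satisfy the hypotheses of [1, Theorem 1], which states that round robin after Greedy Pruning maximizes utility. That policy satisfies (1), so the statement does not hold over all cyclic policies. For $D=4$ and deadline 6, it admits 4 flows and the frame admits 5.

## IV. From Arbitrary Policies to Frames

We now show that frames lose little against any policy. Fix a feasible set $S^*$ and a run of a policy that supports it, with every flow sending at its full rate. Choose a sequence of horizons $T\to\infty$ along which the fraction of slots where link $e$ is active converges, for every $e$, to a limit $\bar\mu_e$. Delays are bounded, so $\Lambda_e\le\bar\mu_ec_e$. Hence every subset of $S^*$ satisfies

$$\sum_{e\text{ enters }v}\frac{\Lambda_e}{c_e}\le\sum_{e\text{ enters }v}\bar\mu_e\le1\qquad\text{for every node }v. \tag{2}$$

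### A. Snapshots

A *ranking* of a set $S$ gives each used link an integer rank $x_e\ge0$, with distinct ranks for siblings. It is *compact* if the ranks at each node are consecutive and start at 0. The *wait* of flow $i$ is

$$W_i=\sum_{e\in\mathcal T^{(i)}}x_e.$$

Flow $i$ *turns* at node $v$ if it enters $v$ on a link of positive rank. We can always delete flows and then make the ranking compact, keeping the order of the remaining links. This increases no rank.

**Lemma 4.** *Let $1\le y\le g$ be integers. Let $S\subseteq S^*$, and suppose each route of $S$ contains a link with $\bar\mu_e\le1/g$. Then some $S'\subseteq S$ with*

$$u(S')\ge\Big(1-\frac{y-1}{g}\Big)u(S)$$

*has a compact ranking in which $W_i+y\le\kappa_i$ for all $i\in S'$.*

*Proof.* For a slot $t\ge\max_i\tau_i$, trace the schedule backward from the root. Let $s_e(t)$ be the last slot, no later than $s_{e^+}(t)$, in which $e$ is active. Here $s_{e^+}(t)=t$ if $e$ enters the root.

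Data of flow $i$ generated in slot $t-\kappa_i+1$ crosses its route in nondecreasing slots that are at most $t$. By induction from the root, $s_e(t)$ exists and is no earlier than the slot in which this data crosses $e$. Therefore the integer

$$r_i(t)=\kappa_i-\big(t-s_{e(i)}(t)\big)$$

is at least 1.

Let $e$ be a link on the route of $i$ with $\bar\mu_e\le1/g$. The slot $s_e(t)$ determines $s_{e(i)}(t)$, so the pair $(r_i(t),s_e(t))$ determines $t$. The number of slots $t\le T$ with $r_i(t)<y$ is thus at most $y-1$ times the number of activations of $e$ up to $T$.

It follows that the utility of $\{i\in S:r_i(t)<y\}$, averaged over $t\le T$, is at most $u(S)(y-1)/g+o(1)$. Since $S$ has finitely many subsets, it is at most $u(S)(y-1)/g$ for some $t$. Fix this $t$, and let $S'$ consist of the flows with $r_i(t)\ge y$.

Set $x_e=s_{e^+}(t)-s_e(t)$. Siblings are never active together, so this is a ranking. The ranks on a route telescope to $W_i=\kappa_i-r_i(t)\le\kappa_i-y$. Finally, make the ranking compact. ∎

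Link capacities will add some delay at every turn, so we next limit the number of turns. Let

$$H=\min\{D,\lfloor2\log n\rfloor\}.$$

**Lemma 5.** *If $S$ has a compact ranking, then some subset with at least half its utility has a compact ranking in which no wait is larger and every flow turns at most $H$ times.*

*Proof.* No flow turns more than $D$ times. If the flows with at most $2\log n$ turns have half the utility, keep them.

Otherwise keep the other flows, after changing the ranking as follows. At each node choose an incoming link carrying the most flows of $S$, call it *heavy*, and move it to the front. Heavy links now have rank 0, and every other rank grows by at most 1. A link that is not heavy carries at most half the flows through the node it enters, so a route contains at most $\log n$ such links. Each kept flow previously had positive rank on more than $\log n$ heavy links. Its wait has therefore decreased, and it now turns at most $\log n$ times.

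In either case, finish by making the ranking compact. ∎

### B. Paying for the Period

For the rest of this section, all rates lie in an interval $[\lambda,2\lambda)$. Let $\delta_m=\lfloor m/200\rfloor$. An *$m$-plan* is a set of flows with a ranking such that:

- **(R1)** Every flow turns at most $H$ times.
- **(R2)** $x_e+1+\delta_m\le m$ for every used link.
- **(R3)** $W_i+m+\delta_m\le\kappa_i$ for every flow.
- **(R4)** $\sum_{e\text{ enters }v}\lfloor\Delta\lambda N_e/c_e\rfloor\le\Delta$ for every node $v$.

A plan would be a frame with unit blocks if capacities were unlimited, and it keeps $\delta_m$ slots in reserve. Condition (R4) is a rounded form of (2), and it holds for every subset of $S^*$. Put $m^*=\max\{168,2\Delta\}$.

**Lemma 6.** *Let $P$ be the largest utility of an $m$-plan with $m\le m^*$. Then*

$$u(S^*)=O\big(\min\{\log n,\ \sqrt D\log\Delta\}\big)\cdot P.$$

*Proof.* For $i\in S^*$ let $g_i=\lfloor1/\min_{e\in\mathcal T^{(i)}}\bar\mu_e\rfloor$. Every link on the route of $i$ has $\bar\mu_e>1/(g_i+1)$. By (2),

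$$\text{the flows with } g_i\le M \text{ use at most } M \text{ links into any node.} \tag{3}$$

Let $q_0=13$ and $q_{j+1}=\lfloor14q_j/13\rfloor$, so that $q_{j+1}\ge26q_j/25$. Let $J$ be the least index with $10q_J\ge\Delta$. Then $J=O(\log\Delta)$. We divide $S^*$ into one *small class* for each value $g_i\le168$, and *large classes* $j=0,\dots,J$. Large class $j<J$ consists of the flows with $13q_j\le g_i<13q_{j+1}$, and large class $J$ of those with $g_i\ge13q_J$. We bound the utility of each class in terms of $P$.

*Small classes.* For the class with $g_i=g$, apply Lemma 4 with $y=g$, and then Lemma 5. At least a fraction $1/(2g)$ of the utility remains. By (3), all ranks are below $g$. Since $\delta_g=0$, we have a $g$-plan. The class therefore has utility at most $2gP$.

*Large classes.* Fix $j$ and write $q=q_j$. Apply Lemma 4 with $g=13q$ and $y=12q$, and then Lemma 5. We obtain a set $S$ with at least $1/26$ of the utility of the class, and a compact ranking that satisfies (R1) and

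$$W_i+12q\le\kappa_i. \tag{4}$$

Call a flow of $S$ *short* if all ranks on its route are below $10q$, and *long* otherwise. Since $\delta_{11q}\le q$, the short flows form an $11q$-plan. The choice of $J$ gives $11q\le m^*$, so their utility is at most $P$. If $j=J$, all flows are short.

Now let $j<J$. By (3), all ranks are below $14q$, so (R2) holds for $m=15q$, and $15q\le m^*$. By (4), a set of long flows will also satisfy (R3) for this period if we reduce each of their waits by $4q$. We do this by removing links of lower rank.

For $l\in\{0,1\}$, consider each node at which all ranks in $[5ql,\,5q(l+1))$ occur. Among the $5q$ links with these ranks, call the $4q$ that carry the fewest flows of $S$ *$l$-expendable*. Such a link carries at most a fraction $1/(q+1)$ of the flows through the node. Each route therefore contains at most

$$z=z_j=\min\{D,\ \log n/\log q\}$$

$l$-expendable links. Note that $z\ge1$, since $q<\Delta\le n$.

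Given $l$ and a probability $\theta$, mark each node independently with probability $\theta$. Delete every flow that enters a marked node on an $l$-expendable link. A flow *succeeds* if it is not deleted and it enters some marked node with rank at least $5q(l+1)$. Once the ranking is made compact, its rank at that node has fallen by at least $4q$. The successful flows thus form a $15q$-plan. The two events required for success depend on disjoint sets of nodes, so they are independent.

Let $h_i$ be the number of links of rank at least $5q$ on the route of a long flow $i$. We treat two groups separately.

- For the long flows with $h_i\le\sqrt z$, take $l=1$ and $\theta=1/(2\sqrt z)$. Such a flow has at most $h_i$ links that are 1-expendable, so it is deleted with probability at most $1/2$. It has a link of rank at least $10q$, so it succeeds with probability at least $\theta/2=1/(4\sqrt z)$.
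- For the long flows with $h_i>\sqrt z$, take $l=0$ and $\theta=1/(2z)$. Such a flow is deleted with probability at most $\theta z=1/2$. It succeeds with probability at least $\frac12\big(1-\exp(-\theta\sqrt z)\big)\ge1/(8\sqrt z)$.

Taking expectations, the two groups have utility at most $4\sqrt z\,P$ and $8\sqrt z\,P$.

Summing over all classes gives $u(S^*)=O\big(1+\sum_{j<J}\sqrt{z_j}\big)P$. The sum is at most $J\sqrt D$. Since $\log q_j=\Omega(j+1)$, it is also

$$O\Big(\sum_{j<J}\sqrt{\frac{\log n}{j+1}}\Big)=O\big(\sqrt{J\log n}\big)=O(\log n).\qquad∎$$

### C. Restoring Link Capacities

In a plan, a batch may be too large to cross a link in one slot. We thin the plan until the extra slots fit into the reserve $\delta_m$. For small $m$ there is no reserve, but the extra delay will then be an integer smaller than 1.

**Lemma 7.** *Assume (A). Given an $m$-plan on a set $S$, a randomized polynomial-time procedure always produces a frame of period $m$, and admits each flow of $S$ with probability $\Omega(1/H)$.*

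*Proof.* In this proof $N_e$ refers to the whole set $S$. If flow $i$ enters node $v$ on link $e$, let $\ell_{i,v}=\lambda_i/c_e$. Set $\ell_{i,v}=0$ if it does not enter $v$. At most $\Delta$ links enter a node, so (R4) gives

$$\sum_{e\text{ enters }v}\frac{\lambda N_e}{c_e}\le2,\qquad\sum_{i\in S}\ell_{i,v}\le4. \tag{5}$$

*Admission.* Let $\gamma=1/600$, $b=4800H$ and $\theta=1/(16b)$. Sample each flow independently with probability $\theta$. Admit a sampled flow $i$ if it passes both of the following tests.

- **(a)** The sum of $\ell_{j,v}$, over the nodes $v$ where $i$ turns and the sampled flows $j\ne i$, is at most $\gamma$.
- **(b)** Each link $e$ on its route carries at most $(N_e-1)/b$ sampled flows other than $i$.

The tests do not depend on whether $i$ is sampled. By (R1), (5) and Markov's inequality, (a) fails with probability at most $4\theta H/\gamma=1/32$.

For (b), list the other flows in the order in which they join the route of $i$. Those on link $e$ form a prefix of length $N_e-1$. If (b) fails, then for some $r\ge1$ at least $r$ of the first $rb$ flows are sampled. This has probability at most

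$$\sum_{r\ge1}\binom{rb}{r}\theta^r\le\sum_{r\ge1}(3b\theta)^r<\frac14.$$

Each flow is therefore admitted with probability at least $\theta/2$.

*Block lengths.* From now on a link is used if it carries an admitted flow, while ranks and turns still refer to the plan. Let $\ell_e$ be the admitted rate on $e$ divided by $c_e$. If $e$ carries one admitted flow, then $\ell_e\le1/2$ by (A). If it carries two or more, then (b) gives $N_e-1\ge b$, and their number is at most $1+(N_e-1)/b\le2N_e/b$. In that case (5) gives

$$\ell_e\le\frac{4\lambda N_e}{bc_e}\le\frac8b=\frac\gamma H. \tag{6}$$

Order the used siblings by rank, and define block lengths from the root down. If $e$ is first and $e^+$ exists, let $p_e=\max\{\lceil m\ell_e\rceil,p_{e^+}\}$. Otherwise let $p_e=\lceil m\ell_e\rceil$. Then (F1) and (F2) hold, and every $p_e$ is at most $m$.

Suppose at least two used links enter $v$. Every link above $v$ then satisfies (6), and so has block length at most $\lceil m\gamma/H\rceil$. Hence any set $E'$ of used links entering $v$ satisfies

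$$\sum_{e\in E'}(p_e-1)\le\frac{m\gamma}{H}+m\sum_{e\in E'}\ell_e. \tag{7}$$

*Condition (F4).* Let $i$ be admitted. A link $e$ on its route has at most $x_e$ earlier siblings, and it has none unless $i$ turns there. These siblings do not carry $i$. Apply (7) to them at each of the at most $H$ turns, and use (a). This gives

$$a_{e(i)}-W_i\le2\gamma m\le m/200.$$

The left side is an integer, so it is at most $\delta_m$. Now (R3) implies (F4).

*Condition (F3).* This is clear at a node with one used incoming link. Otherwise let $e$ be the last used link entering $v$, and let $i$ be an admitted flow on it. Then $i$ turns at $v$. By (R2), the number of used links entering $v$ is at most $x_e+1\le m-\delta_m$. In particular, $m\ge2$.

If $\ell_{i,v}\le\gamma$, then (a) shows that the loads of these links sum to at most $2\gamma$. By (7), their total block length exceeds their number by at most $\lfloor3\gamma m\rfloor=\delta_m$. This proves (F3) at $v$.

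If $\ell_{i,v}>\gamma$, then any other flow that turns at $v$ fails (a). So exactly two used links enter $v$: one of rank 0, and $e$, which carries only $i$. By (a) and (7), the first has block length at most $1+\delta_m$. By (A), the second has block length at most $\lceil m/2\rceil$. Their sum is at most $m$, because $1+\lfloor m/200\rfloor\le\lfloor m/2\rfloor$ for $m\ge2$. ∎

## V. General Utility Maximization

The optimal policy was needed only to prove that a good plan exists. We can search for plans directly, because a subtree interacts with the rest of a plan through a few small integers.

**Lemma 8.** *Assume (A), and let all rates lie in $[\lambda,2\lambda)$. A randomized polynomial-time algorithm outputs an $m$-plan with $m\le m^*$, whose utility is at least $P/2$ with probability at least $1/2$.*

*Proof.* Replace each utility by $\hat u_i=\lfloor2nu_i/u_{\max}\rfloor$. In the original units, this lowers the utility of any set by at most $u_{\max}/2$. A single flow is a 1-plan, so $P\ge u_{\max}$. It therefore suffices to maximize the scaled utility for each $m\le m^*$.

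Fix $m$. For a node $v$ of depth $d$, and integers $0\le w\le dm$ and $0\le h\le d$, define a table $A_v(w,h)$. It contains the pair $(N,U)$ if some $N$ flows in the subtree of $v$, of scaled utility $U$, can be ranked in that subtree so as to satisfy (R1)–(R4). In testing (R1) and (R3), we add $h$ turns and a wait of $w$ to every flow, to account for the links above $v$.

Every table contains $(0,0)$. At a leaf $i$, the table also contains $(1,\hat u_i)$ exactly when $h\le H$ and $w+m+\delta_m\le\kappa_i$.

At an internal node $v$, form a bipartite multigraph with $K=\max\{\Delta,m\}$ vertices on each side. One side consists of the children of $v$ and dummy vertices, and the other of the ranks $0,\dots,K-1$. Join every pair on opposite sides by an edge of weight $(0,0,0)$, which means that no flow is admitted through that vertex. Next take each child $v'$, each rank $x\le m-\delta_m-1$, and each pair

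$$(N',U')\in A_{v'}\big(w+x,\ h+\mathbf 1[x>0]\big).$$

Add an edge between $v'$ and $x$ of weight $\big(N',U',\lfloor\Delta\lambda N'/c_{e(v')}\rfloor\big)$, unless its last coordinate exceeds $\Delta$. Then $(N,U)\in A_v(w,h)$ if and only if some perfect matching has total weight $(N,U,L)$ with $L\le\Delta$.

All coordinates are polynomially bounded. We can thus encode each triple as one polynomially bounded integer, using a base large enough to prevent carries. Replace each edge of weight $k$ by a path of $2k+3$ edges, and color exactly $k$ of its odd-numbered edges red. A perfect matching uses either all odd-numbered or all even-numbered edges of this path, which corresponds to using or not using the original edge. Lemma 2 now finds a matching of any prescribed weight.

There are polynomially many such calls. We repeat each one enough times that, with probability at least $1/2$, no table entry is missed. Every recorded entry comes with a matching, so tracing back from the best entry of $A_{\mathrm{root}}(0,0)$ always gives a valid plan. ∎

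> **Algorithm 1: Synchronized Frame Admission**
>
> 1. Divide the flows into the $\beta$ classes of rates.
> 2. Compute a plan for each class by Lemma 8, and keep the one with the largest utility.
> 3. Convert this plan into a frame by Lemma 7.
> 4. Schedule the admitted flows as in Lemma 3.

**Theorem 2.** *Assume (A). Algorithm 1 runs in randomized polynomial time. It always outputs a frame of period at most $\max\{168,2\Delta\}$ that meets the rate and deadline of every admitted flow. For an absolute constant $C$, its expected utility is at least*

$$\frac{\mathrm{OPT}}{C\,\beta\,\min\{\log^2n,\ D^{3/2}\log\Delta\}}.$$

*Proof.* Some class of rates contains a feasible set $S^*$ of utility at least $\mathrm{OPT}/\beta$. By Lemmas 6 and 8, the plan kept in step 2 has expected utility at least $u(S^*)/O(\min\{\log n,\sqrt D\log\Delta\})$. Lemma 7 loses a further factor of $O(H)$, where $H\le\min\{2\log n,D\}$. Lemma 3 shows that all admitted SLAs are met. ∎

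The period does not depend on the deadlines, and the running time is polynomial even when they are written in binary. For the identical SLAs of [1], we have $\beta=1$.

### A. A Matching Lower Bound for Frames

The proof loses one logarithm in choosing a single period, and another in making room for the batches. Both losses can occur in the same instance.

**Theorem 3.** *For infinitely many $n$, there is an instance with equal rates, satisfying (A), in which every frame has utility $O(\mathrm{OPT}/\log^2n)$.*

*Proof.* Let $h\ge2$ be a power of two. Start with a complete binary tree whose $h$ bottom nodes are $v_{h+1},\dots,v_{2h}$. Give $v_j$ exactly $M_j=2^j$ children, and give each of these $M_j$ children. Each of the resulting $M_j^2$ nodes is the root of a complete binary tree of depth $h$, which we call a *cell*. The leaves of the cells are the customers, so $n\le2^{5h+1}$.

All rates are 1. Flows below $v_j$ have window $3M_j$ and equal utilities that sum to 1. If link $e$ enters a node with $k_e$ children, let $c_e$ be $k_e$ times the number of leaves below $e$. Then (A) holds. Under round robin at every node, a flow below $v_j$ has

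$$\sum_{e\in\mathcal T^{(i)}}(k_e-1)=\log h+2(M_j-1)+h\le3M_j-1,$$

which is condition (1). By Lemma 1, all flows can be admitted, and $\mathrm{OPT}=h$.

Now consider a frame of period $m$, and a cell below $v_j$ in which a fraction $\rho>0$ of the leaves is admitted. By (F4), $m\le3M_j$. Let $\rho_v$ be the admitted fraction below a node $v$ of the cell. Let $Q_d$ be the average of $\rho_v^2$ over the nodes at depth $d$ in the cell. Then $Q_d\ge\rho^2$ and $Q_h=\rho$.

Let $v$ be at depth $d<h$ in the cell, with fractions $\rho'$ and $\rho''$ below its first and second child. By (F1), the first link has block length at least $m\rho'/2$. This length is part of the offset of each of the $2^{h-d-1}\rho''$ admitted leaves below the second child. So $v$ contributes at least $(m/4)2^{h-d}\rho'\rho''$ to the sum of the offsets, a bound that also holds if either link is unused. Since

$$\rho'\rho''=2\rho_v^2-\tfrac12\big(\rho'^2+\rho''^2\big),$$

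the offsets of the admitted leaves in the cell sum to at least

$$\frac m4\,2^h\sum_{d=0}^{h-1}(2Q_d-Q_{d+1})\ \ge\ \frac m4\,2^h\,(h\rho^2-\rho).$$

By (F4), the same sum is at most $3M_j\rho2^h$. Hence $h\rho\le12M_j/m+1\le15M_j/m$.

By (F3), at most $m^2$ of the $M_j^2$ cells below $v_j$ are used. The utility admitted below $v_j$ is therefore at most

$$\frac{m^2}{M_j^2}\cdot\frac{15M_j}{mh}=\frac{15m}{hM_j}.$$

Summing over the indices with $M_j\ge m/3$ gives at most $90/h$. The ratio to $\mathrm{OPT}$ is at most $90/h^2=O(1/\log^2n)$. ∎

### B. Backhaul of Bounded Degree

We finally return to the setting of DSUM [1]. All flows have rate $\lambda$, unit utility and a common deadline, and start at depth $D\ge2$. They therefore share one window $\kappa$. Their parents are the access points (APs), and all access links have capacity $c_D$. We call the remaining links *backhaul links*. Here the snapshot lemma leads to a simpler algorithm, which needs only an ordinary matching at each node.

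**Theorem 4.** *In this setting, suppose each node above the APs has at most $B$ children, and each backhaul link has $c_e\ge B\lambda$. A deterministic polynomial-time algorithm finds a feasible set of at least*

$$\frac{3\,\mathrm{OPT}}{B(B+1)(2B+1)}$$

*flows, together with a supporting policy. The depth and the number of customers at each AP are arbitrary.*

*Proof.* We may assume $B\le n$. Fix $m\le B$. We seek a largest set of flows, with a ranking of its backhaul links, such that:

- **(i)** All ranks are below $m$.
- **(ii)** $m\lambda N_e\le c_e$ on every backhaul link.
- **(iii)** If an AP has $N\ge1$ admitted customers, and the ranks above it sum to $w$, then $N\lambda\le c_D$ and $w+N-1+m\le\kappa$.

Such a set is feasible. Each AP polls its $N$ customers in turn, and each poll empties the customer's queue. Data waits at most $N-1$ slots, and the AP receives at most $N\lambda$ units per slot. It therefore acts as one flow of rate $N\lambda$ and window $\kappa-N+1$. By (i)–(iii), unit blocks give a frame of period $m$ for these flows, and Lemma 3 applies.

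Let $\sigma_v(w)$ be the largest number of flows that can be admitted below $v$ when the ranks above it sum to $w$. At an AP with $n_v$ customers,

$$\sigma_v(w)=\max\big\{0,\ \min\{n_v,\ \lfloor c_D/\lambda\rfloor,\ \kappa-m-w+1\}\big\}.$$

Conditions (i)–(iii) are preserved when flows are deleted. At any higher node, $\sigma_v(w)$ is thus the maximum weight of a matching between its children and the ranks $0,\dots,m-1$, where the pair $(v',x)$ has weight

$$\min\big\{\sigma_{v'}(w+x),\ \lfloor c_{e(v')}/(m\lambda)\rfloor\big\}.$$

Only values $w\le Dm$ are needed. Let $\sigma$ be the largest value of $\sigma_{\mathrm{root}}(0)$ over $m\le B$. The algorithm returns the corresponding set.

To compare $\sigma$ with $\mathrm{OPT}$, take an optimal set and policy. Put flow $i$ in class $\min\{B,\lfloor1/\min_e\bar\mu_e\rfloor\}$, where $e$ ranges over the backhaul links on its route. Class $m$ uses at most $m$ backhaul links into any node. For $m<B$ this follows as in (3), and for $m=B$ it follows from the degree bound.

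Lemma 4 with $y=g=m$ keeps at least a fraction $1/m$ of class $m$, with a compact ranking in which $W_i+m\le\kappa$. This gives (i). At an AP with $N$ remaining customers, one access link has rank $N-1$. Together with (2), this gives (iii).

Now list the remaining flows in depth-first order, and keep every $2m$th flow, starting with the first. The flows on a link are consecutive in this list. A backhaul link therefore keeps at most $\lceil z/2\rceil\le\lfloor z\rfloor$ flows, where $z=c_e/(m\lambda)\ge1$. This gives (ii).

Class $m$ thus has at most $2m^2\sigma$ flows. Summing over $m\le B$ gives $\mathrm{OPT}\le B(B+1)(2B+1)\sigma/3$. ∎

Like DSUM, this algorithm makes one pass up the tree and one pass down, and nodes on the same level can work in parallel.

## VI. Conclusion

We compared two ways of meeting hard SLAs on a backhaul tree with the best possible policy. Summing inter-scheduling times can lose a factor linear in the number of flows. For equal rates that are at most half of each link's capacity, synchronized frames lose a factor of $\Theta(\log^2n)$ in the worst case, and this guarantee is attained in randomized polynomial time.

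The constant in Theorem 2 is large, and we have not tried to optimize it. Theorem 3 concerns only frames as defined here, so schedules that mix several periods may achieve a better ratio. It also remains open whether assumption (A) and the factor $\beta$ can be removed, and whether the same guarantee holds for half-duplex relays.
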